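# A growth threshold for the constant T–g product method with damped Newton steps on convex quadratically constrained problems

Claude

*Autonomous unpublished manuscript*

The constant T–g product method of Allran and Johnsen resets the factors of an exponential penalty function so that every exponent equals $-c_n$ at the start of stage $n$. The work needed to reach accuracy $e^{-L}$ is studied for convex quadratically constrained problems with a strictly feasible point and bounded level sets. The method starts from a centred point, $c_n$ tends to infinity by bounded nonnegative increments, and each auxiliary function is minimised by damped Newton steps. The original choice $c_n=Kn$ is shown to need $\exp[\Omega(L)]$ steps on problems with three variables and four constraints. An upper bound of the same form is proved, and the sequences $c_n$ for which the work is polynomial are characterised. The fastest of them grow like $\sqrt{n\log n}$.

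---

Allran and Johnsen (1970) solve inequality constrained problems by minimising a sequence of functions $f(x)+\sum_i\exp[T_{in}g_i(x)]$. At the end of their paper they propose the rule $T_{in}=-Kn/|g_i(x_n)|$, where $x_n$ is the latest minimiser and $K=2,3,4,\ldots$. They report that it often seems to give smoother paths and cheaper minimisations, and they leave its justification open. We determine how far it can be justified for convex quadratically constrained problems when Newton steps with bounded step sizes are used.

Replace $Kn$ by a general product $c_n$. The deciding quantity is the amount by which the product rises during the next $c_n$ stages. Apart from polynomial factors, the worst-case cost of a stage is exponential in this quantity. Consequently the original rule is exponential in the number of digits required, whereas the same rule with $K\sqrt n$ in place of $Kn$ is polynomial from a centred start.

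For the logarithmic barrier, $O(\sqrt m\,(L+\log m))$ Newton steps from a point near the central path suffice on such problems with $m$ constraints (Nesterov and Nemirovskii, 1994). Anstreicher (1996) proved that the classical logarithmic SUMT is polynomial for linear and quadratic programming. For the exponential penalty, Cominetti and San Martín (1994) give the asymptotics of the trajectory in linear programming, and Cominetti and Dussault (1994) obtain superlinear local convergence. Tseng and Bertsekas (1993) study a multiplier method whose factors are inversely proportional to the multipliers. Bai, El Ghami and Roos (2003) use a finite exponential barrier term in a polynomial primal–dual method for linear programming. We know of no earlier bound on the Newton steps required by the T–g rule.

Sums of exponentials can be minimised by safeguarded Newton methods at a cost governed by the range of the exponents over a level set (Karimireddy, Stich and Jaggi, 2018; Doikov, 2023). Our upper bound uses this idea, and its new part is the estimate of that range. The lower bound borrows two devices. One is the narrow curved valley of Rosenbrock (1960). The other is the use of redundant constraints to bend a trajectory (Deza, Nematollahi, Peyghami and Terlaky, 2006).

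## Description of the algorithm

Problem G is to minimise $f(x)$ over
$$D=\{x\in E^N \mid g_i(x)\ge0;\ i=1,\ldots,m\}.$$
A point is *strictly feasible* if every $g_i$ is positive there. Three hypotheses are made throughout.

1. $f$ and all $-g_i$ are convex polynomials of degree at most two.
2. There is a strictly feasible point, and $\{x\in D\mid f(x)\le R\}$ is bounded for every $R$.
3. The *schedule* $\{c_n\}$ satisfies $2\le c_n\le c_{n+1}\le c_n+K$ and $c_n\to\infty$, where $K$ is a positive integer.

Let $x^*$ be a solution, $f_0=f(x^*)$ and $\Delta_n=f(x_n)-f_0$. Constants implied by $O$, $\Omega$ and $\Theta$ may depend on the schedule.

At stage $n$ put $t_i=-T_{in}=c_n/|g_i(x_n)|$ and
$$q_i(x)=t_ig_i(x),\qquad w_i(x)=e^{-q_i(x)},\qquad F_n(x)=f(x)+\sum_{i=1}^m w_i(x).\tag{1}$$
The iterates will be shown to be strictly feasible. Thus every $w_i(x_n)$ equals $\mu_n=e^{-c_n}$.

The function $F_n$ is convex and has bounded level sets. Indeed, if it were bounded above along a ray from a feasible point, each $w_i$ would grow at most linearly. Each concave $g_i$ would then be nondecreasing on the ray, contrary to hypothesis 2. Hence $F_n$ has a minimiser $\bar x$, and a bar will denote evaluation there.

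A point $x$ is *acceptable* at stage $n$ if
$$F_n(x)\le F_n(\bar x)+\mu_n/4.\tag{2}$$
Any acceptable point may be taken as $x_{n+1}$. The original method takes $\bar x$.

A *Newton step* moves from $x$ to $x+\alpha h$, where $Hh=-\nabla F_n(x)$ and
$$H=\nabla^2f+\sum_i\omega_i\,(\nabla q_i\nabla q_i^T-\nabla^2q_i),\qquad \omega_i=\max\{w_i(x),\theta\}.\tag{3}$$
The numbers $\theta\ge0$ and $\alpha\in[0,A]$ may be chosen afresh at each step, provided the new point lies in
$$S_n=\{x\mid F_n(x)\le F_n(x_n)\}.$$
Here $A\ge1$ is fixed. The choice $\theta=0$ gives the exact Hessian, and $\theta>0$ is a safeguard. Backtracking and exact minimisation over $[0,A]$ are both allowed. The matrix $H$ is positive definite, since along a null vector every $g_i$ would be constant and $f$ affine, contrary to hypothesis 2.

The problem $f(x)=g(x)=x$ suggests how growth should be measured. With exact minimisation,
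$$x_{n+1}=x_n\log(c_n/x_n)/c_n .$$
The fixed point of this map is $c_n\mu_n$. If $x_n$ exceeds it by a factor $e^a$, then $x_{n+1}=(1-a/c_n)x_n$. A lag therefore takes about $c_n$ stages to decay, and meanwhile the fixed point moves on. We define
$$b_n=c_{n+\lfloor c_n\rfloor}-c_n,\qquad \beta(\Lambda)=\max\{b_n\mid c_n\le\Lambda\}\quad(\Lambda\ge c_1).\tag{4}$$

The schedule is entered at the first index $n_0$ such that
$$5mc_n\exp[-c_n/(K+1)]\le e^{-2}\quad\text{for all }n\ge n_0.\tag{5}$$
Then $c_{n_0}>4$ and $c_{n_0}=O(\log 2m)$. The starting point is *centred* if it is strictly feasible and
$$f(x_{n_0})+\mu_{n_0}\sum_i\frac{g_i(x)}{g_i(x_{n_0})}\le f(x)+2m\mu_{n_0}\quad\text{for all }x\in D.\tag{6}$$
For example, the minimiser of $f-\mu_{n_0}\sum_i\log g_i$ is centred, because it also minimises the convex function $f-\mu_{n_0}\sum_i g_i/g_i(x_{n_0})$.

A *run* is a sequence of acceptable points from a centred start, however they are found.

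## Convergence of the algorithm

**Lemma 1:**

Suppose that $x_n$ is strictly feasible and $\Delta_n\le1$. Then

(i) every $x$ with $F_n(x)-f_0<1$ is strictly feasible;

(ii) $F_n(x_{n+1})-f_0\le r\Delta_n+(m+\frac14)e^{-c_nr}$ for $0\le r\le1$;

(iii) $w_i(x_{n+1})\le2\bar w_i+\mu_n/2$ for each $i$.

**Proof:**

Suppose $\min_i g_i(x)/g_i(x_n)=-u\le0$. Then $(x+ux_n)/(1+u)\in D$, so convexity gives $f(x)-f_0\ge-u\Delta_n\ge -u$. Hence $F_n(x)-f_0\ge e^{c_nu}-u\ge1$, which proves (i).

For (ii), evaluate $F_n$ at $rx_n+(1-r)x^*$ and use (2).

The convex function $f-\sum_i\bar w_iq_i$ is stationary at $\bar x$. Thus for all $x$,
$$f(x)-f(\bar x)\ge\sum_i\bar w_i\,[q_i(x)-\bar q_i].\tag{7}$$
It follows that
$$F_n(x)-F_n(\bar x)\ge\sum_i\,[w_i-\bar w_i-\bar w_i\log(w_i/\bar w_i)].$$
Each bracket is nonnegative. It is also at least $w_i/2-\bar w_i$, since $\log u\le u/2$. Together with (2) this gives (iii). ∎

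Define the nondecreasing sequence
$$M_n=5mc_n\exp[(2K+4)\beta(c_n)].$$

**Lemma 2:**

In every run each $x_n$ is strictly feasible, and
$$\Delta_n\le4mc_ne^{-c_n/(K+1)},\qquad F_n(x_n)-f_0\le M_n\mu_n.\tag{8}$$
Moreover $F_n(x_n)-f_0$ and $F_n(x_{n+1})-f_0$ are at most $e^{-2}$.

**Proof:**

Put $\ell_{n_0}=c_{n_0}$ and $\ell_{n+1}=(1-1/c_n)\ell_n+1$. By induction and hypothesis 3, $\ell_n$ is nondecreasing and
$$c_n/(K+1)\le\ell_n\le c_n.$$

We claim that $x_n$ is strictly feasible and $\Delta_n\le4mc_ne^{-\ell_n}$. For $n=n_0$, take $x=x^*$ in (6). If the claim holds for $n$, Lemma 1(ii) with $r=(\ell_n-1)/c_n$ gives
$$F_n(x_{n+1})-f_0\le4m\ell_ne^{-\ell_n}\le4mc_ne^{-\ell_{n+1}}.$$
Here we used $(m+\frac14)e\le4m$ and $\ell_n/c_n\le\exp[\ell_n/c_n-1]$. By (5) the bound is at most $e^{-2}$, so Lemma 1(i) completes the induction. Also
$$F_n(x_n)-f_0=\Delta_n+m\mu_n\le5mc_ne^{-\ell_n}\le e^{-2}.$$

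It remains to show that the lag $a_n=c_n-\ell_n$ is at most $(2K+4)\beta(c_n)$. We have $a_{n_0}=0$ and
$$a_{j+1}=(1-1/c_j)a_j+c_{j+1}-c_j.$$
Divide the indices from $n_0$ onward into blocks, the block beginning at $k$ having length $\lfloor c_k\rfloor$. Within that block $c_j\le(K+1)c_k$. Therefore
$$a_{k+\lfloor c_k\rfloor}\le e^{-1/(2K+2)}a_k+b_k,$$
and $a_j\le a_k+b_k$ throughout the block. For blocks beginning at $k\le n$ we have $b_k\le\beta(c_n)$. Summing a geometric series gives $a_k\le(2K+3)\beta(c_n)$ at their starting indices, and the bound on $a_n$ follows. ∎

The next lemma limits how close an iterate can come to a constraint, compared with other points of similar objective value.

**Lemma 3:**

In every run, for all $x\in D$,
$$R_n(x)=\sum_i\frac{g_i(x)}{g_i(x_n)}\le8M_n+\frac{f(x)-f_0}{\mu_n}.$$

**Proof:**

We first show that, if $c\ge2$ and $cu\ge2$, then
$$\frac1u\le1-\frac1c+\frac1c\,e^{c(1-u)}.\tag{9}$$
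With $\tau=c(1-u)$, this says $\tau/u\le e^\tau-1$. For $\tau\ge0$ it follows from $e^\tau-1\ge\tau(1+\tau/2)$ and $u(1+\tau/2)\ge1$. For $\tau<0$ we have $u\le1-\tau/2$, so
$$\tau/u\le\tau/(1-\tau/2)\le e^\tau-1.$$
The last inequality is equivalent to $\tanh(|\tau|/2)\le|\tau|/2$.

The lemma holds at $n_0$ by (6). For the inductive step write $c=c_n$ and $r_i=g_i(x)/g_i(x_n)$. By Lemma 2, $w_i(x_{n+1})\le e^{-2}$, so (9) applies to $u=g_i(x_{n+1})/g_i(x_n)$. Multiply it by $r_i$, sum, and use Lemma 1(iii):
$$R_{n+1}(x)\le\Big(1-\frac1{2c}\Big)R_n(x)+\frac2{c\mu_n}\sum_i\bar w_ir_i.$$

The point $\bar x$ is feasible by Lemma 1(i). Hence $f(\bar x)\ge f_0$ and $\sum_i\bar w_i\le M_n\mu_n$. Since $qe^{-q}$ decreases for $q\ge c$, we also have $\bar w_i\bar q_i\le c\bar w_i+c\mu_n$. Now (7) gives
$$\sum_i\bar w_ir_i\le[f(x)-f_0]/c+2M_n\mu_n.$$
As $c\ge4$,
$$R_{n+1}(x)\le\Big(1-\frac1{2c}\Big)R_n(x)+\frac1{2c}\Big[8M_n+\frac{f(x)-f_0}{\mu_n}\Big].$$
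The bracket is nondecreasing in $n$, so the induction is complete. ∎

**Theorem 1:**

Assume hypotheses 1 to 3. At stage $n$ of any run, take Newton steps from $x_n$ with
$$\theta=\mu_n,\qquad\alpha=\min\{1/4,\ \sqrt{\mu_n}/(2\delta)\},\qquad\text{where }\delta=(h^THh)^{1/2}.$$
An acceptable point is reached, and recognised, within
$$O\big(m^4c_n^6\exp[(8K+16)\beta(c_n)]\big)$$
steps. For $L\ge1$, the accuracy $\Delta_n\le e^{-L}$ is attained at an index with $c_n=O(L+\log m)$.

**Proof:**

The last assertion follows from (8). For the first, write $\mu=\mu_n$, $M=M_n$ and $Q=9c_nM$. By Lemmas 1 to 3, on the convex set $S_n$ we have
$$0\le f-f_0\le M\mu,\qquad0\le q_i\le Q,\qquad\sum_i\omega_i\le2M\mu.$$

A quadratic $\pi$ with values in $[0,Q]$ on $[0,1]$ satisfies $|\pi'(0)|\le4Q$ and $|\pi''|\le8Q$, by interpolation at $0,\frac12,1$. Apply this, and its analogue for $f-f_0$, to the segment from $x\in S_n$ to $\bar x$:
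$$(\bar x-x)^TH(\bar x-x)\le8M\mu+2M\mu(16Q^2+8Q)\le56MQ^2\mu.$$
Convexity and the Cauchy–Schwarz inequality give $F_n(x)-F_n(\bar x)\le\delta Q\sqrt{56M\mu}$. Thus $x$ is acceptable if
$$\delta\le\delta_0=\sqrt\mu\,/(30Q\sqrt M),$$
and this is the stopping test.

Otherwise take the step, and put $\phi_i=\alpha\nabla q_i^Th$ and $\psi_i=-\alpha^2h^T\nabla^2q_ih\ge0$. Since $\omega_i\ge\mu$ and $\alpha^2\delta^2\le\mu/4$, we have $\phi_i^2+\psi_i\le1/4$.

The step changes $q_i$ by $\phi_i-\psi_i/2$. Because $e^{-\tau}\le1-\tau+\tau^2$ for $|\tau|\le1$, it multiplies $w_i$ by at most $1-\phi_i+2(\phi_i^2+\psi_i)$. Hence
$$F_n(x+\alpha h)\le F_n(x)-\alpha\delta^2+2\alpha^2\delta^2\le F_n(x)-\alpha\delta^2/2\le F_n(x)-\delta_0^2/8.$$
The total decrease cannot exceed $M\mu$. There are therefore at most $8M\mu/\delta_0^2=O(c_n^2M^4)$ steps. ∎

## Slow convergence in a three variable problem

For $\epsilon>0$, Problem P has variables $x=(y,z,v)$ and is
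$$\text{minimise } f=y+\epsilon[v+(z-1)^2]$$
subject to
$$g_1=y\ge0,\qquad g_2=y+\epsilon(2-z)\ge0,\qquad g_3=v-z^2\ge0,\qquad g_4=1-v\ge0.$$
Write $s=g_3$. On $D$ we have $|z|\le1$, $s\le1$ and $\epsilon\le g_2-g_1\le3\epsilon$, so $g_2$ is redundant. Hypotheses 1 and 2 hold, and
$$f-f_0=y+\epsilon s+2\epsilon(z-\tfrac12)^2.\tag{10}$$

While $y$ is much larger than $\epsilon$, the constraints $g_1$ and $g_2$ share their multiplier, and $g_2$ holds $z$ away from $\frac12$. We shall show that a rapid rise of the product makes $s$ exponentially small before $y$ has caught up. The variable $z$ must then travel to $\frac12$ along an exponentially narrow parabolic valley.

With $\bar\lambda_i=t_i\bar w_i$, the equations $\nabla F_n(\bar x)=0$ give
$$\bar\lambda_1+\bar\lambda_2=1,\qquad\bar\lambda_3=\epsilon+\bar\lambda_4,\qquad0<\bar z=\frac{2-\bar\lambda_2}{2+2\bar\lambda_3/\epsilon}<\frac{2-\bar\lambda_2}4.\tag{11}$$
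In particular $\bar w_1\le y_n/c_n$.

Suppose that $x_n$ is strictly feasible, $\Delta_n\le\frac14$ and $c_n\ge4$. Lemma 1(iii) gives $w_1(x_{n+1})\le\max\{y_n,\mu_n\}$, that is,
$$y_{n+1}\ge y_n\min\{1,\ \log(1/y_n)/c_n\}.\tag{12}$$
The right side increases with $y_n$ on $(0,\frac14]$, so $y_{n+1}\ge\min\{y_n,\mu_n\}$. Letting $y\to\infty$ in (6) shows that $y_{n_0}\ge\mu_{n_0}$. Thus every run on Problem P satisfies
$$\Delta_n\ge y_n\ge e^{-c_n}.\tag{13}$$

For the rest of this section suppose that
$$\Lambda\ge C,\qquad\beta(\Lambda)\ge C\log\Lambda,\tag{14}$$
where $C$ is a sufficiently large constant depending only on the schedule.

**Lemma 4:**

There are an index $p\ge n_0$ and an integer $J$ such that $c=c_p$ and $B=c_{p+J}-c_p$ satisfy
$$c\le3K\Lambda,\qquad\frac c{300K^2}\le J\le\frac c{50K},\qquad\frac{\beta(\Lambda)}{100K}\le B\le\frac c{50},\qquad c_{p+2J}\le c+3B.$$

**Proof:**

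Choose $k$ with $c_k\le\Lambda$ and $b_k=\beta(\Lambda)$. Since $b_k\le Kc_k$, condition (14) makes $c_k$ large. Hence $k\ge n_0$, and $J=\lceil c_k/(100K)\rceil$ is at most $c_k/(50K)$.

Divide the indices from $k$ onward into blocks of length $J$. At most $100K$ blocks are needed to cover $[k,k+\lfloor c_k\rfloor]$. Across one of these the product rises by at least $b_k/(100K)$.

Starting from that block, move to the next whenever its rise is more than twice the present rise. No rise exceeds $KJ$, so this stops at a block $[p,p+J]$, with rise $B\le KJ$. The following block has rise at most $2B$. The blocks left behind in this process have total rise at most $B$. Thus $c_k\le c\le c_k+b_k+B\le3Kc_k$, and all the inequalities follow. ∎

Now take $\epsilon$ to be the power of two with
$$e^{-c-B/4}\le\epsilon<2e^{-c-B/4},$$
and put
$$\xi=\exp[-B/(2400K^2)],\qquad\eta=\Lambda^{-3}.$$
Then $\epsilon\ge e^{-2c}\ge e^{-6K\Lambda}$. By (14), $\xi\le\Lambda^{-20}$.

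Only the following consequences of Lemma 2 and (13) will be used:
$$y_n\ge e^{-c}\ \text{ for }n\le p;\qquad x_n\text{ is strictly feasible and }\Delta_n\le\tfrac14\ \text{ for }n\ge p.\tag{15}$$
By Lemma 1(i), they imply that all points of $S_n$ are strictly feasible for $n\ge p$.

**Lemma 5:**

Every run on Problem P has a stage $n>p$ such that

(i) $\Delta_j>\epsilon/200$ for all $j\le n$;

(ii) $c_n\le1/\eta$, $\ \mu_n\le\xi\epsilon$, $\ s_n\le\xi$ and $v_n\le\frac12$;

(iii) every acceptable point has $z\ge z_n+\eta$.

**Proof:**

Let $n_1=p+2J$. We first show that $y$ falls slowly. If $p\le n<n_1$ and $y_n\ge e^{-a}$ with $a\ge c$, then (12) gives
$$y_{n+1}\ge e^{-a}\,c/(c+3B)\ge e^{-a-3B/c}.$$
Since $6JB/c\le B/8$,
$$y_n\ge e^{-c-B/8}\ge\epsilon/\xi\quad\text{for }n\le n_1.\tag{16}$$

Next we show that $s$ falls quickly. Put $r=1-B/(4c)$. For $n\ge p+J$ we have $c_n\ge c+B$ and $c_nr\ge c+B/2$. Hence
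$$\mu_n\le e^{-c_nr}\le e^{-B/4}\epsilon\le\xi\epsilon.\tag{17}$$
If $s_{n+1}>rs_n$, lower the coordinate $v$ of $x_{n+1}$ until $s=rs_n$. This leaves $w_1$ and $w_2$ unchanged, decreases $w_4$, and makes $w_3=e^{-c_nr}$. By (2) it cannot decrease $F_n$ by more than $\mu_n/4$. Thus in all cases
$$s_{n+1}\le rs_n+2e^{-B/4}.$$
Consequently, for $n\ge n_1$,
$$s_n\le e^{-JB/(4c)}+(8c/B)e^{-B/4}\le2\xi^2\le\xi.$$

The function $F_n-\epsilon z^2$ is convex, so $F_n(x)-F_n(\bar x)\ge\epsilon(z-\bar z)^2$. At every stage $n\ge n_1$, acceptable points therefore satisfy
$$|z-\bar z|\le\tfrac12\sqrt\xi.\tag{18}$$
By (11), $0<\bar z<\frac12$. It follows that $v_n=z_n^2+s_n\le\frac12$ for $n>n_1$.

At stage $n_1$, (16) gives $1/(1+3\xi)\le t_2/t_1\le1$ and $\bar q_2\le\bar q_1+3c_{n_1}\xi$. Hence
$$\bar\lambda_2/\bar\lambda_1=(t_2/t_1)\exp[\bar q_1-\bar q_2]\ge\tfrac12.$$
Thus $\bar\lambda_2\ge\frac13$ and $\bar z<5/12$ by (11). By (18), $z_{n_1+1}\le0.42$.

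On the other hand, Lemma 1(ii) and (17) give $\Delta_{n+1}\le r\Delta_n+5e^{-B/4}\epsilon$ for $n\ge n_1$. Therefore
$$\Delta_{n_1+j}\le r^j+(20c/B)e^{-B/4}\epsilon.$$
For $j=\lceil c^2\rceil$ this is at most $\epsilon/200$.

Let $n_2$ be the first index with $\Delta_{n_2}\le\epsilon/200$. By (10), $z_{n_2}\ge0.45$. Together with (16), this shows that
$$n_1+1<n_2\le n_1+\lceil c^2\rceil.$$
Some $n$ with $n_1<n<n_2$ therefore has
$$z_{n+1}-z_n\ge0.03/\lceil c^2\rceil\ge2\eta.$$
For this $n$, (i) holds by the choice of $n_2$, and (iii) follows from (18). Finally $c_n\le c+3B+K\lceil c^2\rceil\le\Lambda^3$, which completes (ii). ∎

One more lemma is needed. It says that a Newton direction can hardly point out of the valley.

**Lemma 6:**

At the stage given by Lemma 5, let $x\in S_n$ satisfy $|z-z_n|\le\eta$ and $s\le\eta$. For every $\theta\ge0$, the Newton direction $h=(h_y,h_z,h_v)$ satisfies
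$$\sigma=\nabla g_3^Th=h_v-2zh_z\le\xi.$$

**Proof:**

Since $x$ is feasible,
$$w_i\le F_n(x_n)-f_0\le y_n+6\epsilon\le6g_2(x_n).$$
Hence $t_2w_i\le6c_n$ for every $i$. Lemma 5(ii) gives $t_3\ge1/\xi$ and $t_4\le2c_n$. Also $v-v_n\le3\eta$, so $q_4\ge c_n-6$ and $w_4\le e^6\xi\epsilon$. Therefore
$$\omega_4\le w_4+\omega_3\le e^6\xi(\epsilon+t_3\omega_3).\tag{19}$$

Put $\lambda_i=t_iw_i$, $d_i=t_i^2\omega_i$ and $\hat\lambda_i=\lambda_i-d_i\nabla g_i^Th$. The three Newton equations are
$$\hat\lambda_1+\hat\lambda_2=1,\qquad\hat\lambda_3=\epsilon+\hat\lambda_4,\tag{20}$$
$$2(\epsilon+t_3\omega_3)h_z+2z\hat\lambda_3+\epsilon(2z-2+\hat\lambda_2)=0.\tag{21}$$
Eliminating $h_y$ by the first equation gives
$$\hat\lambda_2=\nu+\frac{\epsilon d_1d_2}{d_1+d_2}h_z,\qquad\nu=\frac{d_1\lambda_2+d_2(1-\lambda_1)}{d_1+d_2}.$$
Here $\nu\le\max\{\lambda_2,1\}\le6c_n$. Since $t_2\le t_1$, also
$$-\nu\le d_2\lambda_1/d_1\le t_2\,\omega_2w_1/\omega_1\le t_2\max\{w_1,w_2\}\le6c_n.$$

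Suppose that $\sigma>1/t_3$. Then $\hat\lambda_3<0$, and (20) gives $\lambda_4+d_4h_v<-\epsilon$. Hence
$$2zh_z=h_v-\sigma<-\epsilon/d_4.$$
It follows that $zh_z\hat\lambda_3>0$ and $|h_z|>\epsilon/(2d_4)$.

Multiply (21) by $h_z$, substitute for $\hat\lambda_2$, and discard nonnegative terms. This gives
$$2(\epsilon+t_3\omega_3)|h_z|\le\epsilon\,|2z-2+\nu|\le8c_n\epsilon.$$
The two bounds on $|h_z|$ imply
$$\epsilon+t_3\omega_3<8c_nd_4\le32c_n^3\omega_4.$$
By (19), $1<32e^6c_n^3\xi\le32e^6\Lambda^{-11}$, which is false. Thus $\sigma\le1/t_3\le\xi$. ∎

**Theorem 2:**

For every schedule satisfying hypothesis 3 there are constants $C,\kappa>0$ with the following property. If $\Lambda\ge C$ and $\beta(\Lambda)\ge C\log\Lambda$, there is a power of two $\epsilon\in[e^{-6K\Lambda},1)$ such that every run on Problem P has a stage $n$ for which

(i) $f(x_j)-f_0>\epsilon/200$ for all $j\le n$;

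(ii) every sequence of Newton steps, with step sizes in $[0,A]$, from $x_n$ to an acceptable point has at least $A^{-1/2}\exp[\kappa\beta(\Lambda)]$ steps.

**Proof:**

Take the stage of Lemma 5, which gives (i). Let $x^0=x_n,x^1,\ldots$ be Newton iterates that reach an acceptable point. By Lemma 5(iii) there is a first index $k\ge1$ with $|z^k-z_n|\ge\eta$. Suppose that $2k^2A\xi<\eta^2$.

A Newton step changes $s$ by exactly $\alpha\sigma-(\alpha h_z)^2$. We claim that, for $j\le k$,
$$s^j\le\xi+jA\xi-\sum_{l<j}(z^{l+1}-z^l)^2.$$
This holds for $j=0$. If it holds for some $j<k$, then $s^j\le2kA\xi\le\eta$. Lemma 6 applies at $x^j$ and gives the claim for $j+1$.

Since $x^k\in S_n$, we have $s^k>0$. The Cauchy–Schwarz inequality now yields
$$\eta^2\le k\sum_{l<k}(z^{l+1}-z^l)^2\le2k^2A\xi,$$
a contradiction. Hence
$$k\ge\eta/\sqrt{2A\xi}\ge A^{-1/2}\xi^{-1/4}.$$
By Lemma 4 we may take $\kappa=10^{-6}K^{-3}$. ∎

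The theorem applies even if all earlier minimisers are supplied exactly and at no cost. For the original rule, it is also unnecessary to centre the start or to omit the first stages.

**Corollary 1:**

Let $c_n=Kn$ with $K\ge2$. For every sufficiently large $L$ there is an instance of Problem P, with data of $O(L)$ bits, having the following property. Start at stage 1 from any strictly feasible point with $y_1\ge\frac1{10}$ and $\Delta_1\le\frac14$. Then $A^{-1/2}\exp[\Omega(L)]$ Newton steps are needed to obtain $\Delta_n\le e^{-L}$.

**Proof:**

Take $\Lambda=(L-6)/(6K)$. Since $b_n=Kc_n$, we have $\beta(\Lambda)\ge\Lambda$ for large $L$, so (14) holds. Also $\epsilon/200\ge e^{-L}$. It remains only to verify (15).

By Lemma 1(ii) with $r=1$, and induction,
$$F_n(x_{n+1})-f_0\le\tfrac14+\tfrac{17}4\sum_{j\ge1}e^{-2j}<0.92,$$
and all iterates are strictly feasible. In particular $w_1(x_{n+1})<0.92$, so $y_{n+1}\ge0.08\,y_n/c_n$.

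Lemma 1(ii) with $r=\frac12$ shows that $\Delta_n\le\frac14$ from some fixed index $n'\ge2$ onward. Up to $n'$, the numbers $y_n$ exceed a positive constant independent of $\epsilon$. From $n'$ onward, (12) gives $y_{n+1}\ge\min\{y_n,\mu_n\}$. Since $p\to\infty$ with $L$, (15) follows. ∎

## The choice of schedule

Fix $A$. The *work* of the method is the number of stages plus the number of Newton steps. Let $W(m,L)$ be the worst-case work needed to obtain $\Delta_n\le e^{-L}$ when the Newton steps are chosen as well as possible. The worst case is over all centred starts and all problems that have at most $m$ constraints and satisfy hypotheses 1 and 2. Call a schedule *polynomial* if $W(m,L)$ is bounded by a polynomial in $m$ and $L$.

**Theorem 3:**

A schedule satisfying hypothesis 3 is polynomial if and only if

(i) $c_n\ge n^\rho$ for some $\rho>0$ and all large $n$; and

(ii) $c_{n+\lfloor c_n\rfloor}-c_n=O(\log c_n)$.

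**Proof:**

Condition (ii) is equivalent to $\beta(\Lambda)=O(\log\Lambda)$. By Theorem 1, only stages with $c_n=O(L+\log m)$ are needed. Under (i) there are polynomially many of these, and under (ii) each takes polynomially many steps.

Conversely, (13) shows that accuracy $e^{-L}$ on Problem P requires $c_n\ge L$. If this happens within polynomially many stages for every $L$, then (i) holds. If (ii) fails, $\beta(\Lambda)/\log\Lambda\to\infty$ along some sequence $\Lambda\to\infty$. Theorem 2 then shows that $W(4,6K\Lambda+6)$ exceeds every fixed power of $\Lambda$ along that sequence. ∎

**Corollary 2:**

Every polynomial schedule satisfies $c_n=O(\sqrt{n\log n})$, and needs $\Omega(L^2/\log L)$ stages to reach accuracy $e^{-L}$ on Problem P. Both bounds are attained by the polynomial schedule $c_n=2+\sqrt{n\log n}$.

**Proof:**

Use the blocks from the proof of Lemma 2. Across a block beginning at $k\le n$, the square of the product rises by
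$$b_k(2c_k+b_k)=O(c_k\log c_k).$$
This is $O(\log n)$ per index, since $c_k=O(n)$. The block containing $n$ ends at an index $O(n)$, so $c_n^2=O(n\log n)$. The bound on stages follows from (13).

The stated schedule has $b_n=O(\log n)$ and is polynomial by Theorem 3. By Theorem 1 it needs $O(L^2/\log L)$ stages when $m$ is fixed. ∎

**Table 1** lists further consequences of Theorems 1 and 2.

**Table 1**

**Worst-case work for fixed $m\ge4$, $A\ge1$ and $K\ge2$**

| $c_n$ | $\beta(\Lambda)$ | $W(m,L)$ |
|---|---|---|
| $Kn^\rho$, $0<\rho\le\frac12$ | $O(1)$ | polynomial |
| $2+\sqrt{n\log n}$ | $\Theta(\log\Lambda)$ | polynomial |
| $2+\sqrt n\,\log n$ | $\Theta(\log^2\Lambda)$ | $\exp[\Theta(\log^2L)]$ |
| $Kn^\rho$, $\frac12<\rho<1$ | $\Theta(\Lambda^{2-1/\rho})$ | $\exp[\Theta(L^{2-1/\rho})]$ |
| $Kn$ (original rule) | $\Theta(\Lambda)$ | $\exp[\Theta(L)]$ |

These bounds count steps in exact arithmetic, and the constants in the upper and lower exponents are far apart. The lower bound concerns the steps (3). It does not cover line searches over an unbounded interval, extrapolation between stages, or the variable metric method that Allran and Johnsen used in their computations. Theorem 1 includes linear programming, but Problem P has one curved constraint. Whether condition (ii) of Theorem 3 is necessary for linear constraints alone is not decided here.
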